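# REPLACING THE COIN: OPTIMAL PLANT-INDEPENDENT SCHEDULES FOR RANDOMIZED CONTROLLER SWITCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state-independent switching policy never consults the plant, so its random draws can be made in advance, stored, and replayed. Replay destroys independence, however, and a plant may resonate with the stored sequence. We ask how long a periodic schedule must be to stabilize *every* linear plant that independent sampling stabilizes in mean square with margin $\varepsilon$. For $M$ controllers, $r$ inputs and small $\varepsilon$, the answer is $\Theta(Mr^2/\varepsilon^2)$ in the worst case over switching distributions. It does not depend on the order of the plant. One random table of this length serves all plants, libraries and distributions at once, so it can be reused throughout learning. For plants of bounded order, we determine the period up to a factor $\log(2/\varepsilon)$. Finally, $\exp(O(r\sqrt{MH}))$ weighted switching sequences reproduce the horizon-$H$ quadratic cost of every plant exactly, and this exponent is optimal.

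## 1 INTRODUCTION

Random selection from a library of feedback gains can outperform each gain used alone. Anonymous (2027) optimizes the selection probabilities by policy gradient and limits each update so that mean-square stability is retained. That guarantee is an average over fresh, independent draws. An implementation that stores its draws, or uses a finite-state generator, runs an eventually periodic sequence instead. When the plant is unknown, the sequence cannot be tested against it beforehand. It is therefore natural to ask whether one finite sequence can replace the coin for all plants.

For a known plant, the passage from random to deterministic switching is well understood. Geromel & Colaneri (2006) obtain switching laws from Lyapunov–Metzler inequalities, and Fiacchini et al. (2016) characterize periodic stabilizability by matrix inequalities. These laws depend on the system matrices. An order fixed in advance can be exponentially worse than independent sampling, as an example of Harrow in Recht & Ré (2012) shows.

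Guarantees over a whole class of systems appear in other settings. Schnorr & Stimm (1972) show that the infinite sequences on which no finite-state gambler profits are the normal ones. Nisan (1992) constructs generators that fool space-bounded computations with additive error, and Ng & Jordan (2000) reuse fixed random numbers across a policy class. The last two results depend on the size of the model class. Here the state dimension is unbounded and the matrix products may be exponentially large.

The closest quantitative work comes from universal coding. Csiszár & Shields (1996) use integer partitions to show that renewal processes have redundancy $\Theta(\sqrt T)$, and Flajolet & Szpankowski (2002) find the constant for worst-case redundancy. Our square root has the same combinatorial origin. Two differences require further arguments. A renewal process parses a word in one way, whereas a switched product sums over exponentially many interfering paths. Moreover, our lower bound must hold for every word, however carefully designed. We know of no earlier bound on the period of a plant-independent schedule.

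**Contributions.** First, we show that the length-$T$ responses of all $r$-input plants span a space of dimension $\exp(O(r\sqrt{MT}))$, and we deduce the existence of short universal tables. Second, for every schedule that is shorter by a constant factor, we construct a plant that the coin stabilizes and the schedule destabilizes. Third, we determine how much randomness is needed to preserve the finite-horizon cost.

## 2 PROBLEM STATEMENT AND NOTATION

A plant $x_{t+1}=Ax_t+Bu_t$ and gains $K_1,\dots,K_M$, with $M\ge2$, determine real closed-loop matrices $F_m=A-BK_m$. For $1\le r\le n\le\infty$ with $r$ finite, let $\mathcal L(n,r)$ be the set of tuples $F=(F_1,\dots,F_M)$ arising from plants with at most $n$ states and at most $r$ inputs. The value $n=\infty$ allows every finite order. This class is closed under scaling and changes of basis.

For a word $w\in[M]^T$ and a distribution $p$ on $[M]=\{1,\dots,M\}$, write
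$$F_w:=F_{w_T}\cdots F_{w_1},\qquad p(w):=\prod_t p(w_t).$$
Periodic repetition of $w$ is exponentially stable exactly when $\rho(F_w)<1$.

**Mean-square certificates.** Independent sampling from $p$ is mean-square stable when $\mathcal M_p:=\sum_m p(m)F_m\otimes F_m$ has spectral radius below one. A *certificate* for $p$ is a pair $S\succ0$, $\lambda>0$ with
$$\sum_m p(m)F_m^\top SF_m\preceq\lambda S. \tag{1}$$
Iterating (1) gives $\mathbb E_p[F_w^\top SF_w]\preceq\lambda^TS$. Every $\lambda>\rho(\mathcal M_p)$ has a certificate, namely $S=\sum_w\lambda^{-|w|}p(w)F_w^\top F_w$, summed over all finite words.

**Universal schedules.** A word $w$ is *$(p,\varepsilon)$-universal* for $\mathcal L(n,r)$ if, for every $F$ in this class,
$$\rho(\mathcal M_p)\le e^{-\varepsilon}\quad\Longrightarrow\quad\rho(F_w)<1 .$$
Let $T^\star(M,n,r,\varepsilon)$ be the supremum over $p$ of the length of a shortest such word. For $n=\infty$, even its finiteness requires proof.

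The symbols $c,C$ denote positive absolute constants, which may differ between statements.

## 3 ONE TABLE FOR ALL PLANTS

### 3.1 The Space of Responses

Let $\mathcal V_T(n,r)$ be the linear span of the functions $w\mapsto y^\top F_wx$ on $[M]^T$, over all $F\in\mathcal L(n,r)$ and all vectors $x,y$. Let $d_T=d_T(n,r)$ be its dimension. The trivial bound is $M^T$.

**Proposition 1** (Dimension of the response space). *For all $T\ge1$ and $n\le\infty$,*
$$d_T\le 2Mr^2T^2\exp\!\big(\pi r\sqrt{2MT/3}\big). \tag{2}$$
*For finite $n$, also $d_T\le n^2\binom{T+\nu}{\nu}$, where $\nu=(M+1)nr$.*

Switching acts on the plant through the $r\times r$ matrices $K_mA^{j-1}B$. There are infinitely many of them, but the $j$th takes $j$ steps to act. The monomials available within $T$ steps are therefore counted by colored integer partitions.

Define the largest amplification of a word over all normalized plants,
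$$\Phi_p(w):=\sup\Big\{\|F_w\|_2:\ F\in\mathcal L(n,r),\ \sum_m p(m)F_m^\top F_m\preceq I\Big\}.$$

**Lemma 1** (Worst-plant amplification). *For every $p$, $\ \mathbb E_p[\Phi_p(w)^2]\le d_T$.*

The plant is chosen after the word is drawn. The expectation is an analogue of the Shtarkov (1987) sum. The proof is the standard bound of total sensitivity by dimension (see Langberg & Schulman, 2010).

### 3.2 Universal Tables

Algorithm 1 converts one table into a schedule for any distribution. The rounding step prevents a controller of negligible probability from being used in every period.

> **Algorithm 1** Table replay
>
> **Require:** table $\xi\in[0,1)^T$, distribution $p$, margin $\varepsilon\in(0,1]$
>
> 1. Set $W=\lceil5M/\varepsilon\rceil$ and $\hat p(m)=\lfloor Wp(m)\rfloor/\sum_j\lfloor Wp(j)\rfloor$.
> 2. Set $w_t=m$ when $\sum_{j<m}\hat p(j)\le\xi_t<\sum_{j\le m}\hat p(j)$.
> 3. Repeat the word $w(p,\xi):=w_1\cdots w_T$.

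**Theorem 1** (Universal table). *Let $0<\varepsilon\le1$ and*
$$T\ge C\,\frac{Mr}{\varepsilon}\min\Big\{\frac r\varepsilon,\ n\log\frac2\varepsilon\Big\}. \tag{3}$$
*With probability at least $1-e^{-\varepsilon T/8}$, a uniformly random table $\xi$ has the following property. For every $F\in\mathcal L(n,r)$, every $p$, and every certificate $(S,\lambda)$ for $p$, the word $w=w(p,\xi)$ satisfies*
$$F_w^\top SF_w\preceq(e^{\varepsilon/2}\lambda)^T S. \tag{4}$$
*In particular, $\rho(F_w)^{2/T}\le e^{\varepsilon/2}\rho(\mathcal M_p)$, and $w$ is $(p,\varepsilon)$-universal.*

Uniformity in $p$ matters during learning, because later policies depend on the table. For mean-square stable $p_k$, let $S_k$ solve $S_k-\sum_mp_k(m)F_m^\top S_kF_m=I$. The step rule of Anonymous (2027), with $\mathcal Q_k=I$ and $\beta\in(0,1)$, enforces
$$\|p_{k+1}-p_k\|_1\max_m\|F_m^\top S_kF_m\|_2\le\beta. \tag{5}$$

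**Corollary 1** (Learning without fresh randomness). *Fix a table with the property in Theorem 1, and let $F\in\mathcal L(n,r)$. Suppose the mean-square stable policies $p_k$ satisfy (5) and $\|S_k\|_2\le1/\varepsilon$. Apply $w(p_0,\xi),w(p_1,\xi),\dots$ in succession without resetting the state. Then*
$$\|x_{kT}\|_2^2\le\frac1\varepsilon\Big(\frac{e^{-\varepsilon T/2}}{1-\beta}\Big)^k\|x_0\|_2^2 .$$

This bound holds on every trajectory, even if the updates are chosen with knowledge of the table and the state.

## 4 SHORTER SCHEDULES CAN BE DESTABILIZED

A designed sequence might be expected to improve on a random table. The next result limits the possible gain. Call $p$ *balanced* if it spreads mass $1/2$ evenly over $\lfloor M/2\rfloor$ controllers and mass $1/2$ evenly over the others. For even $M$, this is the uniform distribution.

**Theorem 2** (Lower bound for every schedule). *Let $0<\varepsilon\le c/\log(2r)$. There is a distribution $p$ with full support such that, for every word $w$ of length*
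$$1\le T\le c\,\frac{Mr}{\varepsilon}\min\Big\{\frac r\varepsilon,\ n\Big\},$$
*some $F\in\mathcal L(n,r)$ satisfies $\rho(\mathcal M_p)\le e^{-\varepsilon}$ and $\rho(F_w)>1$. If $r\ge10\log_2(1/\varepsilon)$, then $p$ can be taken balanced.*

The plant memorizes the schedule. It holds a signal in a delay line, which uses many states but only one input, and amplifies it when a rare marker appears at a remembered delay. Each amplification is indexed by a past label, a delay, a controller and a future label. There are about $r\cdot\varepsilon^{-1}\cdot M\cdot r$ possible indices, while one period needs only about $\varepsilon T$ of them. If these form a small fraction of the total, a fresh random sequence seldom triggers them. Replay triggers them in every period.

Theorems 1 and 2 answer the question of Section 1. For $\varepsilon\le c/\log(2r)$,
$$\boxed{\,T^\star(M,n,r,\varepsilon)=\Theta\!\big(Mr^2/\varepsilon^2\big)\qquad\text{whenever } r/\varepsilon\le n\le\infty.\,}$$
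For $n<r/\varepsilon$, the optimal period lies between $cMnr/\varepsilon$ and $C(Mnr/\varepsilon)\log(2/\varepsilon)$.

## 5 RANDOMNESS NEEDED TO PRESERVE THE COST

The preceding results concern decay rates. We now consider the truncated objective
$$J_H=\mathbb E\sum_{t<H}\gamma^t\big(x_t^\top Qx_t+u_t^\top Ru_t\big).$$
Call a law $\mu$ on $[M]^H$ *exact for $p$* if it gives the same matrices $\mathbb E[x_tx_t^\top]$, $t\le H$, and $\mathbb E[u_tu_t^\top]$, $t<H$, as independent sampling from $p$. This is required for every plant with at most $r$ inputs, every library and every initial state. An exact law preserves $J_H$ for all $Q,R,\gamma$.

**Theorem 3** (Square-root law for randomness).

*(a) For every $p$ and $H\ge1$, there is an exact law supported on at most $\exp(Cr\sqrt{MH})$ words.*

*Now suppose $H\ge CMr^2\log^2(2r)$.*

*(b) If $r\ge2$ and $p$ has full support, every exact law uses at least $\exp(cr\sqrt{MH})$ words.*

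*(c) For every $r\ge1$, there is a $p$ with the following property. If $\mathbb E_\mu[x_Hx_H^\top]\preceq\Lambda\,\mathbb E_p[x_Hx_H^\top]$ for all $F\in\mathcal L(\infty,r)$ and all $x_0$, then $\mu$ has entropy at least $cr\sqrt{MH}-\log\Lambda$.*

Uniform independent sampling spends entropy $H\log M$. Part (a) reduces this to $O(r\sqrt{MH})$ with no error and no stability assumption. Part (c) shows that, for the worst $p$, tolerating a constant-factor increase in the second moment does not lower this order.

## 6 CONCLUSION AND FUTURE WORK

The period needed to replace independent controller selection is governed by the library size, the number of inputs and the stability margin. It stops growing once the plant order reaches $r/\varepsilon$.

We have not optimized constants, and the one in Theorem 2 is very small. Three questions remain open: whether the logarithmic gap for $n<r/\varepsilon$ can be closed, whether a fair coin and a single input already require period $\Omega(\varepsilon^{-2})$, and whether optimal tables can be constructed deterministically in polynomial time.

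## REFERENCES

Anonymous. Learning to Switch with Guarantees: Gradient-Based Optimization of State-Independent Controller Switching. Under review at ICLR, 2027.

I. Csiszár and P. C. Shields. Redundancy rates for renewal and other processes. *IEEE Transactions on Information Theory*, 42(6), 1996.

M. Fiacchini, A. Girard, and M. Jungers. On the stabilizability of discrete-time switched linear systems: Novel conditions and comparisons. *IEEE Transactions on Automatic Control*, 61(5), 2016.

P. Flajolet and W. Szpankowski. Analytic variations on redundancy rates of renewal processes. *IEEE Transactions on Information Theory*, 48(11), 2002.

J. C. Geromel and P. Colaneri. Stability and stabilization of discrete time switched systems. *International Journal of Control*, 79(7), 2006.

M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. In *SODA*, 2010.

A. Y. Ng and M. I. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. In *UAI*, 2000.

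N. Nisan. Pseudorandom generators for space-bounded computation. *Combinatorica*, 12(4), 1992.

B. Recht and C. Ré. Beneath the valley of the noncommutative arithmetic-geometric mean inequality: conjectures, case-studies, and consequences. arXiv:1202.4184, 2012.

C. P. Schnorr and H. Stimm. Endliche Automaten und Zufallsfolgen. *Acta Informatica*, 1, 1972.

Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

## A PROOFS FOR ONE TABLE FOR ALL PLANTS

### A.1 Proof of Proposition 1

Pad with zeros so that there are exactly $r$ inputs, and put $G_j(m):=-K_mA^{j-1}B$. For $i<t$, define
$$\Gamma_{i,t}(w):=\sum_{i=t_1<\dots<t_h=t}G_{t_h-t_{h-1}}(w_{t_h})\cdots G_{t_2-t_1}(w_{t_2}),$$
where the sum includes all $h\ge2$. Set $\Gamma_{i,i}:=I_r$. Expand the product $F_w$, and group its terms by the first and last positions at which the factor $-BK_{w_t}$ is chosen. This gives
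$$y^\top F_wx=y^\top A^Tx-\sum_{1\le i\le t\le T}\sum_m\mathbf 1\{w_i=m\}\,(y^\top A^{T-t}B)\,\Gamma_{i,t}(w)\,(K_mA^{i-1}x).$$

Regard the $Mr^2$ entries of $G_j(1),\dots,G_j(M)$ as variables of weight $j$. Each entry of $\Gamma_{i,t}(w)$ is a polynomial whose monomials have total weight $t-i$. Its coefficients depend on $w$ and not on the plant. Hence $\mathcal V_T$ lies in the span of the constant function and the products of these coefficients with the indicators $\mathbf 1\{w_i=m\}$. If $P_d$ counts monomials of weight $d$, then
$$d_T\le1+Mr^2T^2\max_{d\le T}P_d.$$
For $z>0$ and $d\le T$,
$$\log P_d\le zT-Mr^2\sum_{j\ge1}\log(1-e^{-zj})
=zT+Mr^2\sum_{i\ge1}\frac1{i(e^{zi}-1)}
\le zT+\frac{\pi^2Mr^2}{6z}.$$
Minimizing over $z$ proves (2).

For finite $n$, pad to exactly $n$ states. The first $n$ columns of $[B,AB,A^2B,\dots]$ form a basis for a dense set of pairs $(A,B)$. Indeed, their determinant is a polynomial, and it is nonzero when $B=[e_1,\dots,e_r]$ and $Ae_i=e_{i+r}$ for $i\le n-r$.

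In that basis, $B$ and the first $n-r$ columns of $A$ take exactly these values. The remaining entries of $A$ and the gains give $\nu$ parameters. Each of the $n^2$ entries of $F_w$ is a polynomial of degree at most $T$ in them. Thus all responses from this dense set lie in one subspace of dimension at most $n^2\binom{T+\nu}\nu$. The subspace is closed, so it contains all responses. ∎

### A.2 Proof of Lemma 1

Let $\mathcal P$ be the orthogonal projection of $\mathbb R^{[M]^T}$ onto the subspace
$$\big\{(\sqrt{p(w)}f(w))_w:\ f\in\mathcal V_T\big\}.$$
For a normalized tuple $F$ and unit vectors $x,y$, the vector $v_w=\sqrt{p(w)}\,y^\top F_wx$ belongs to this subspace. Iterating (1) gives $\|v\|_2\le1$, so
$$v_w^2=\langle v,\mathcal Pe_w\rangle^2\le\mathcal P_{ww}.$$
Taking the supremum gives $p(w)\Phi_p(w)^2\le\mathcal P_{ww}$ whenever $p(w)>0$. The sum of these terms is at most $\operatorname{Tr}\mathcal P\le d_T$. ∎

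### A.3 Proof of Theorem 1

The rounding satisfies $\hat p\le\frac W{W-M}\,p\le e^{\varepsilon/4}p$. It has at most $\binom{W+M}M\le(20/\varepsilon)^M$ possible outputs. For each output $\hat p$, the letters of $w(p,\xi)$ are independent with law $\hat p$. By Lemma 1, Markov's inequality and a union bound,
$$\Phi_{\hat p}(w(p,\xi))^2\le e^{\varepsilon T/4}\quad\text{for all }p, \tag{6}$$
except with probability at most $(20/\varepsilon)^Md_Te^{-\varepsilon T/4}$.

We check that $(20/\varepsilon)^Md_T\le e^{\varepsilon T/8}$ for large $C$. Since $n\ge r$ and $1/\varepsilon\ge\log(2/\varepsilon)$, condition (3) gives $\varepsilon T\ge CMr^2\log(2/\varepsilon)$. Hence $M\log(20/\varepsilon)$ and $\log(2Mr^2T^2)$ are each at most $\varepsilon T/24$. One of two alternatives holds.

- If $T\ge CMr^2/\varepsilon^2$, the exponent in (2) is at most $3\varepsilon T/\sqrt C\le\varepsilon T/24$.
- Otherwise $T\ge C(Mnr/\varepsilon)\log(2/\varepsilon)$. Then $\log n^2\le\varepsilon T/24$, and $z:=T/\nu\ge\frac C{2\varepsilon}\log\frac2\varepsilon$. Therefore $\log\binom{T+\nu}\nu\le T(1+\log(1+z))/z\le\varepsilon T/24$.

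Now assume (6), and let $(S,\lambda)$ be a certificate for $p$. The tuple
$$\tilde F_m=(e^{\varepsilon/4}\lambda)^{-1/2}S^{1/2}F_mS^{-1/2}$$
satisfies $\sum_m\hat p(m)\tilde F_m^\top\tilde F_m\preceq I$. Thus $\|\tilde F_w\|_2^2\le e^{\varepsilon T/4}$, which is (4). Letting $\lambda\downarrow\rho(\mathcal M_p)$ gives the spectral bound. ∎

### A.4 Proof of Corollary 1

Write $\mathcal T_k(S)=\sum_mp_k(m)F_m^\top SF_m$. Since $\mathcal T_k(S_k)=S_k-I\preceq e^{-\varepsilon}S_k$, inequality (4) shows that pass $k$ multiplies $x^\top S_kx$ by at most $e^{-\varepsilon T/2}$.

By (5), $S_k-\mathcal T_{k+1}(S_k)\succeq(1-\beta)I$. Applying the positive map $\sum_{i\ge0}\mathcal T_{k+1}^i$ gives $S_k\succeq(1-\beta)S_{k+1}$. Combine the two estimates over successive passes, and use $I\preceq S_k\preceq I/\varepsilon$. ∎

## B PROOFS FOR THE LOWER BOUND

### B.1 Plants from Weighted Graphs

Consider a finite directed multigraph in which each edge carries a letter and a positive weight. Let $(F_m)_{vu}$ be the total weight of edges $u\to v$ with letter $m$. The weight $\operatorname{wt}(\omega)$ of a path is the product of its edge weights, and $p(\omega)$ is the probability of its word. Then $(F_w)_{vu}$ is the total weight of paths from $u$ to $v$ that read $w$.

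If the graph has at most $n$ vertices and at most $r$ rows of $F_m$ depend on $m$, then $F\in\mathcal L(n,r)$. To see this, take $A=F_1$ and let $B$ consist of the coordinate vectors of those rows.

Fix a vertex $o$ and declare some edges into $o$ to be *closing*. A *round* is a path from $o$ whose last edge is its only closing edge.

**Lemma 2** (Stability despite interference). *Let $p$ have full support. Give each round a rank in $\{0,1,\dots\}$, so that distinct rounds reading prefixes of the same word have different ranks. Suppose*
$$Z:=\sum_{\text{rounds }\omega}2^{\operatorname{rank}(\omega)+1}p(\omega)\operatorname{wt}(\omega)^2<1.$$
*Then, after deleting the vertices that lie on no round, $\rho(\mathcal M_p)\le1$.*

*Proof.* Let $\zeta_i$ be the sum of $p(\omega)\operatorname{wt}(\omega)^2$ over rounds of rank $i$. Cauchy–Schwarz gives $\sum_i\sqrt{\zeta_i}\le\sqrt Z$.

Let $Y_t$ be the total weight of paths from $o$ that read a random word of length $t$ and end with a closing edge. Such a path is a concatenation of rounds. Given the word, it is determined by its sequence of ranks $(i_1,\dots,i_j)$. By independence of the letters, the contribution of this rank sequence has second moment at most $\zeta_{i_1}\cdots\zeta_{i_j}$. Minkowski's inequality gives, for every $t$,
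$$(\mathbb EY_t^2)^{1/2}\le\sum_{j\ge1}Z^{j/2}<\infty.$$

For remaining vertices $u,v$, fix a path from $o$ to $u$ and a path from $v$ that ends with a closing edge. Let $t_0$ be their total length. Their words have positive probability and all weights are positive, so
$$\mathbb E_{|w|=t}[(F_w)_{vu}^2]\le C_{uv}\,\mathbb EY_{t+t_0}^2$$
with $C_{uv}$ independent of $t$. Thus $\mathcal M_p^t=\mathbb E[F_w\otimes F_w]$ is bounded in $t$. ∎

### B.2 Proof of Theorem 2

Say that $F$ *defeats* a word $w$ of length $T$ if $\rho(\mathcal M_p)\le1$ and $\rho(F_w)^2>e^{\varepsilon T}$. The tuple $e^{-\varepsilon/2}F$ then has the properties in the theorem. Defeating $w$ is equivalent to defeating a power or a cyclic shift of $w$.

**Step 1: parameters.** Choose $q=2^{-h}\in[16\varepsilon,32\varepsilon)$. Let $s=2^\ell$ be the largest power of two not exceeding $\max\{1,r/5\}$, so that $s\ge r/10$. Put
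$$L=\min\{1/q,\lfloor n/r\rfloor\},\qquad\Pi=Ms^2L,\qquad\kappa=e^{256}.$$
By taking $c$ small in the hypothesis on $\varepsilon$, we may assume
$$q(2\ell+1)<\frac1{128\kappa^2},\qquad h^2\ge128\kappa^2. \tag{7}$$
The quantity $\Pi/q$ is at least an absolute constant times $\frac{Mr}\varepsilon\min\{r/\varepsilon,n\}$. It therefore suffices to defeat every word with
$$T\le\frac{\Pi}{128e\kappa^2q}. \tag{8}$$

Declare $\lfloor M/2\rfloor$ letters to have type 1 and the others type 0. Binary patterns below refer to types. The distribution $p$ is uniform within each type. There are three cases.

| Case | Condition | Probability of type 1 | Marker |
|---|---|---|---|
| I | $s=1$ | $q$ | $1$ |
| II | $2\le s<h$ | $q$ | $1$ |
| III | $s\ge h$ | $1/2$ | $0^{h-1}1$ |

If $r\ge10\log_2(1/\varepsilon)$, then Case III applies and $p$ is balanced.

In each case a marker occurs at a given position with probability $q$, and two occurrences cannot overlap. Let $\#z$ count the markers contained in a word $z$. Expanding over subsets of occurrences gives, for a random word of length $j$,
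$$\mathbb E\,2^{\#z}\le(1+q)^j\le e^{qj}. \tag{9}$$

**Step 2: very short schedules.** Suppose $\Pi<128\kappa^2$. By (7), we are in Case I or II. By (8), $T\le1/(eq)$, so the frequency $f$ of type 1 in $w$ is either zero or at least $eq$. Take a scalar plant with $F_m^2=f/q$ on type 1 and $F_m^2=(1-f)/(1-q)$ on type 0. Then $\mathcal M_p=1$, and
$$\frac1T\log F_w^2=f\log\frac fq+(1-f)\log\frac{1-f}{1-q}\ge f\log\frac fq-f+q\ge q>\varepsilon.$$
This defeats $w$.

From now on $\Pi\ge128\kappa^2$. Replace $w$ by a power whose length lies between $\Pi/(2\kappa^2q)$ and $\Pi/(\kappa^2q)$. We then have
$$64\le qT\le\Pi/\kappa^2. \tag{10}$$

**Step 3: schedules with few separated markers.** Put $D=2\ell+1$ in Case III and $D=0$ otherwise. Consider the deterministic automaton that repeats the following cycle: skip $D$ letters, then read until a complete marker has appeared after the skip. It has one state in Cases I and II. In Case III it has $D+h\le5s\le r$ states, because the search only records the current run of zeros, capped at $h-1$.

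Give every transition squared weight $e^{q/8}$, multiplied by $e^{-1}$ if it completes a cycle. The resulting tuple belongs to $\mathcal L(n,r)$.

A stretch of $2/q$ letters includes $1/q$ possible marker positions. By Bonferroni's inequality, it contains a marker with probability at least $1-\binom{1/q}2q^2\ge1/2$. From any state, the time $\tau$ to finish a cycle is therefore stochastically dominated by $D+2G/q$, where $G\ge1$ is geometric with parameter $1/2$. Since $qD\le1$,
$$\mathbb Ee^{q\tau/8}\le e^{1/8}\frac{e^{1/4}}{2-e^{1/4}}<2.1 .$$
Let $\tau_1,\tau_2,\dots$ be the successive cycle times, which are independent. At any time, the squared weight of the run is at most
$$\sum_{j\ge0}e^{q(\tau_1+\dots+\tau_{j+1})/8-j}.$$
This has finite expectation because $2.1<e$. Hence $\rho(\mathcal M_p)\le1$.

On $www\cdots$, the run is eventually periodic and completes cycles at some rate $f$ per step. It follows that $\rho(F_w)^2\ge e^{(q/8-f)T}$. If $f<q/16$, this defeats $w$. We may therefore assume $f\ge q/16$, so that some copy of $w$ contains at least $qT/16-1$ consecutive whole cycles.

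**Step 4: recording the schedule.** A *block* is a word $m\,v'v$. Here $m$ is a letter, $v'$ is a check word with label $b$, and $v$ is a read word with label $a$. Each label takes $s$ values.

- In Case I, $m$ has type 1, and $v',v$ are empty.
- In Case II, $m$ has type 1. Each of $v',v$ has the form $0^i1$, with label $i\bmod s$.
- In Case III, $m$ is arbitrary, $v'$ has pattern $b\,0^{h-1}1$, and $v$ has pattern $a$, where $a,b\in\{0,1\}^\ell$.

Put $N=\lfloor qT/64\rfloor$. By (10), $N\ge qT/128$ and $3N\le qT/16-1$. The cyclic word $w$ therefore contains $N$ disjoint blocks. In Case I use single markers, and in Case II use consecutive triples of markers. In Case III, the markers found in Step 3 are cyclically separated by at least $2\ell+1$ letters. This leaves room for the $\ell+1$ letters before each marker and the $\ell$ letters after it.

For each cyclically consecutive pair of chosen blocks, let $z$ be the word between them, and record
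$$(a,\ |z|\bmod L,\ m,\ b).$$
Here $a$ comes from the earlier block and $m,b$ come from the later one. Let $\mathcal E$ be the set of recorded tuples, so $|\mathcal E|\le N$.

**Step 5: the plant.** Create ring vertices $(a,j)$, with $j\in\mathbb Z_L$. For every letter, add edges $(a,j)\to(a,j+1)$ of weight $e^{-q}$.

Add a *reader* that starts at $o$, consumes a read word with label $a$, and arrives at $(a,0)$. Add a *checker* that starts at a vertex $c_b$ and reaches $o$ by a closing edge exactly on check words with label $b$. Their edges have weight one. Finally, for each $(a,j,m,b)\in\mathcal E$, add an exit edge $(a,j)\to c_b$ with letter $m$ and weight $\kappa$.

The reader and checker are built as follows.

- In Case I, set $o=c_0=(0,0)$. The exit edges are the closing edges. There are $L$ vertices, and only the row of $o$ depends on the letter.
- In Case II, the reader has counter values in $\mathbb Z_s$, with $o$ the value zero. It counts up on type 0, and moves from value $a$ to $(a,0)$ on type 1. The checker has edges $c_i\to c_{i-1}$, $i\in\mathbb Z_s$, on type 0, and closing edges $c_0\to o$ on type 1.
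- In Case III, the reader is the binary prefix tree with root $o$ and leaves $(a,0)$. The checker vertices are the nonempty suffixes of the patterns $b\,0^{h-1}1$. Each consumes its first symbol and moves to the remaining suffix. The empty suffix is identified with $o$, and edges into it are closing. These parts use $s-1$ and $2s+h-2$ vertices.

In Cases II and III there are at most $4s$ vertices outside the rings. Only their rows and the rows of the vertices $(a,0)$ depend on the letter. Thus we need at most $5s\le r$ inputs and $sL+4s\le rL\le n$ states. In all cases, delete the vertices that lie on no round. The resulting tuple lies in $\mathcal L(n,r)$.

By construction, a cyclic shift of $w$ is read by a closed path with $N$ exit edges. The spectral radius of a nonnegative matrix is at least each diagonal entry, so
$$\rho(F_w)\ge\kappa^Ne^{-qT}\ge e^{qT}. \tag{11}$$

**Step 6: mean-square growth.** A round reads a word $v\,z\,m\,v'$, where $z$ is read on a ring. It is determined by this factorization and has weight $\kappa e^{-q|z|}$. In Cases I and II, define its rank to be $\#z$. In Case III, define its rank to be $\#(z\,m\,b)$.

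Two distinct rounds reading prefixes of the same word have the same $v$ and different lengths $|z|$, because the read words and the check words are each prefix-free. Consider the marker used to finish the shorter round: the letter $m$ in Cases I and II, or the end of $v'$ in Case III. Markers cannot overlap, so this marker is counted in the rank of the longer round. So are all markers counted by the shorter round. The ranks therefore differ, as Lemma 2 requires.

Fix $(a,j_0,m,b)\in\mathcal E$. In Case III, first suppose that $b$ contains no marker. We bound three factors in its contribution to $Z$, using $1-e^{-x}\ge x/2$ on $[0,1]$.

1. The read words with label $a$ have total probability at most $2/s$. In Case II this follows from $q/(1-e^{-qs})\le2/s$, since $s<h\le1/q$.
2. By (9), the ring contributes at most
$$\sum_{j\equiv j_0\ (\mathrm{mod}\ L)}e^{-2qj}e^{qj}\le\frac2{qL}.$$
3. In Cases I and II, the words $m\,v'$ have total probability at most $(3q/M)(2/s)$. In Case III their probability is at most $(3/(2M))(q/s)$. The rank then exceeds $\#z$ by at most one, from a marker covering the position of $m$. Including this extra factor of two, the contribution is at most $6q/(Ms)$ in every case.

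Each such tuple therefore contributes at most
$$2\kappa^2\cdot\frac2s\cdot\frac2{qL}\cdot\frac{6q}{Ms}=\frac{48\kappa^2}\Pi .$$

It remains to treat the tuples in Case III whose label $b$ contains a marker. For a random $b$, inequality (9) gives
$$\mathbb E\big[2^{\#b}\mathbf 1\{\#b\ge1\}\big]\le2(e^{q\ell}-1)\le4q\ell.$$
The rank is at most $\#z+1+\#b$. Sum over all $v,z,m$ and all such $b$, whether recorded or not. The total contribution is at most
$$2\kappa^2\cdot\frac2q\cdot2\cdot4q\ell\cdot q=32\kappa^2q\ell,$$
where the last factor $q$ is the probability of the final marker.

By (7) and (10),
$$Z\le\frac{48\kappa^2N}\Pi+32\kappa^2q\ell<\frac34+\frac14=1.$$
Lemma 2 gives $\rho(\mathcal M_p)\le1$. Together with (11), this defeats $w$. ∎

## C PROOFS FOR PRESERVING THE COST

### C.1 Proof of Theorem 3(a)

For each $t\le H$, choose a basis of $\mathcal V_t(\infty,r)$, with $\mathcal V_0$ the constants. Consider the products of two basis functions of $w_1\cdots w_t$. For $t<H$, multiply each product by each indicator $\mathbf 1\{w_{t+1}=m\}$. Every entry of $x_tx_t^\top$ and $u_tu_t^\top$, for every plant, library and initial state, is a linear combination of these functions.

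There are at most $M(H+1)\max_{t\le H}d_t^2$ of them. Their vector of expectations under independent sampling lies in the convex hull of their vectors of values. By Carathéodory's theorem, it is attained by a law supported on at most $1+M(H+1)\max_{t\le H}d_t^2$ words. By (2), this number is at most $\exp(Cr\sqrt{MH})$. ∎

### C.2 Proof of Theorem 3(b) and (c)

Let $c_0$ be the constant in Theorem 2, and set $\varepsilon=r\sqrt{c_0M/H}$. The hypothesis on $H$ makes that theorem applicable with $n=\infty$ and $T=H$. Let $p_0$ be the distribution it supplies.

For each word $w$, take $F$ with $\rho(\mathcal M_{p_0})\le e^{-\varepsilon}$ and $\rho(F_w)>1$. Choose a certificate $(S,e^{-\varepsilon/2})$ and a vector $x_0$ with
$$x_0^\top Sx_0=1\le x_0^\top F_w^\top SF_wx_0.$$
If $\mu$ satisfies the hypothesis of (c) for $p_0$, then
$$\mu(w)\le\mathbb E_\mu[x_H^\top Sx_H]\le\Lambda\,\mathbb E_{p_0}[x_H^\top Sx_H]\le\Lambda e^{-\varepsilon H/2}.$$
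This holds for every $w$, so the entropy of $\mu$ is at least $\varepsilon H/2-\log\Lambda$. This proves (c).

Normalizing the same plants by their certificates shows that $\Phi_{p_0}(w)^2\ge e^{\varepsilon H/2}$ for every $w$. Lemma 1 then gives
$$d_H(\infty,r)\ge\exp\!\big(\tfrac12r\sqrt{c_0MH}\big). \tag{12}$$
This dimension does not depend on any distribution.

For (b), put $r'=\lfloor r/2\rfloor$, and let $\mu$ be exact for a distribution $p$ with full support. The direct sum of two $r'$-input plants has at most $r$ inputs. Matching the off-diagonal block of its second moment gives $\mathbb E_\mu[ff']=\mathbb E_p[ff']$ for any two responses $f,f'$ of $r'$-input plants. By bilinearity, this identity holds on all of $\mathcal V_H(\infty,r')$.

A function in this space that vanishes on the support of $\mu$ therefore satisfies $\mathbb E_p[f^2]=0$, and so is zero. Hence $|\operatorname{supp}\mu|\ge d_H(\infty,r')$. Applying (12) with $r'\ge r/3$ proves (b). ∎
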